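\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\eop{{\hfill $\blacksquare$}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{When Does the Optimal Dynamic Price for High-occupancy Toll Lanes Reveal the Distribution of Values of Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-occupancy toll (HOT) lanes are in their optimal state when they run at capacity without a queue. In this state all flows and queues are independent of drivers' values of time (VOTs), so only the price carries information about them. We ask whether the price determines the whole VOT distribution. We use a congested point queue model with continuous demands, initially empty queues and exact observations. Drivers follow a logit model with a common unknown scale parameter, and their VOTs are nonnegative with all moments finite.

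Let $p_0$ be the initial share of single-occupancy vehicles that pay. We prove that the optimal price determines the scale parameter and the VOT distribution, for every demand pattern with this initial share, if and only if $p_0<1/2$ and $p_0$ avoids an explicit countable dense set. Every feasible rational $p_0<1/2$ qualifies. The result covers constant demands, under which the paying share never changes. It also covers distributions that are not determined by their moments, such as the lognormal. It fails if only finitely many moments are assumed to exist.
\end{abstract}

\section{Introduction}
\subsection{Background}

High-occupancy toll (HOT) lanes sell the capacity left unused by high-occupancy vehicles (HOVs) to single-occupancy vehicles (SOVs). Operators commonly aim at the \emph{optimal state}, in which this capacity is sold completely and no queue forms on the HOT lanes. The price that achieves this depends on drivers' values of time (VOTs), which are unknown and differ from one driver to another. Their distribution is also needed to judge who benefits from the lanes.

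Good control seems to leave little room for estimation. In the optimal state, the share of SOVs that pay is dictated by demands and capacities, and so is the queue on the general purpose (GP) lanes. The operator never sees two different prices at the same time saving. With constant demands, the operator never even sees the paying share move. How much can be learned about drivers without leaving this state?

\subsection{Literature review}

Yin and Lou \cite{yin} combined point queues with a logit model and learned its parameters by Kalman filtering. Wang, Jin and Yin \cite{wang} estimated the average VOT by an integral controller while pricing the lanes, and they studied the local stability of the resulting loop. Their analytical results concern a common VOT, for which the optimal price is linear in time under constant demands. Gardner et al.\ \cite{gardner} allowed a distribution of VOTs, which they took as known. Jin, Wang and Lou \cite{jin} estimated an unknown distribution in a model without logit noise. There each observation gives one quantile, so the optimal state with constant demands reveals a single number. We combine the two sources of variation in a mixed logit model.

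The closest identification result is that of Fox, Kim, Ryan and Bajari \cite{fox}. They recover the moments of logit coefficients from derivatives of the choice probability at zero covariates, provided that certain derivatives of the logit function do not vanish. They then assume that the moments determine the distribution. Allen and Rehbeck \cite{allen} extend this approach to general utility models and point out that it does not identify the lognormal distribution nonparametrically. Both papers let the covariates fill an open set. Gaillac and Gautier \cite{gaillac} allow much thinner covariate sets in linear and threshold models, using moment determinacy and quasi-analyticity. Li, Zhang and Bing \cite{li} recently identified finite logistic mixtures from their regression function.

In our problem the price and the time saving trace one curve, which depends on the unknown distribution and need not be differentiable. The moment argument of \cite{fox} adapts easily to such a curve (Lemma \ref{moments}). The main difficulty is to decide whether the curve separates distributions that have the same moments. To our knowledge this has not been studied.

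\subsection{Study objectives}

For nonnegative VOTs with all moments finite, we will (i) characterize the initial paying shares for which the optimal price determines the VOT distribution under every continuous demand pattern; (ii) extend the positive part of this result to the records of a feedback controller; and (iii) show that no finite number of moments can replace the assumption on the distribution. We also explain what the estimator in \cite{wang} measures when drivers differ. Table \ref{notation} lists the main symbols.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Symbol & Meaning & Symbol & Meaning\\ \hline
$q_1,q_2$ & HOV and SOV demands & $C_1,C_2$ & HOT and GP capacities\\ \hline
$\lambda_1,\lambda_2$ & HOT and GP queues & $\zeta$ & Residual HOT capacity\\ \hline
$w$ & Queuing time difference & $u,u^*$ & Price, optimal price\\ \hline
$p$ & Optimal paying share & $\alpha$ & Logit scale parameter\\ \hline
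$\mu$ & Distribution of the VOT $v$ & $\mathcal E$ & Exceptional shares\\ \hline
\end{tabular}
\caption{Main symbols}\label{notation}
\end{table}

Section \ref{model} sets up the model and states the main theorem. Section \ref{constant} describes the optimal price under constant demands. Sections \ref{positive} and \ref{negative} prove the two directions of the theorem. Section \ref{examples} gives examples, and Section \ref{conclusion} lists open questions.

\section{Traffic system and problem statement}\label{model}
\subsection{Traffic flow and lane choice models}

We use the corridor of \cite{wang}. A \emph{demand pattern} is a pair of continuous functions on some interval $[0,T]$, $T>0$, with
\[
0\le q_1(t)<C_1,\qquad q_1(t)+q_2(t)>C_1+C_2 .
\]
If a share $\Pr$ of the SOVs pay, the residual capacity is $\zeta=C_1-q_1-q_2\Pr$. The queues start at zero and obey
\[
\dot\lambda_1=-\zeta,\qquad \dot\lambda_2=q_1+q_2-C_1-C_2+\zeta,
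\]
except that an empty queue cannot decrease. The queuing time difference is $w=\lambda_2/C_2-\lambda_1/C_1$.

A \emph{population} is a pair $(\alpha,\mu)$, where $\alpha>0$ and $\mu$ is a probability measure on $[0,\infty)$ with all moments finite. With $\sigma(x)=1/(1+e^{-x})$, its paying share at price $u$ is
\[
\Pr(u,w)=\int\sigma\big(\alpha(vw-u)\big)\,d\mu(v).
\]
A point mass $\mu$ gives the model analyzed in \cite{wang}.

\subsection{Estimation in the optimal state}

In the optimal state $\lambda_1=\zeta=0$, so the paying share and the queuing time difference are
\[
p(t)=\frac{C_1-q_1(t)}{q_2(t)},\qquad
w(t)=\frac1{C_2}\int_0^t(q_1+q_2-C_1-C_2)\,ds .
\]
The \emph{optimal price} $u^*(t)$ is the unique solution of $\Pr(u,w(t))=p(t)$, and it is continuous. Writing $p_0=p(0)$, we have
\[
u^*(0)=b/\alpha,\qquad b=\ln\frac{1-p_0}{p_0}.
\]
The feasible initial shares are $0<p_0<C_1/(C_1+C_2)$. In particular $p_0<1/2$ whenever $C_1\le C_2$.

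Define polynomials by $Q_1(p)=p(1-p)$ and $Q_{n+1}(p)=p(1-p)Q_n'(p)$, so that $\sigma^{(n)}=Q_n(\sigma)$. Let $\mathcal E$ be the set of all their roots in $(0,1)$. Its first elements are $1/2$ and $(3\pm\sqrt3)/6$.

\begin{theorem}\label{main}
Let $0<p_0<C_1/(C_1+C_2)$.
\begin{enumerate}
\item[(i)] If $p_0<1/2$ and $p_0\notin\mathcal E$, then under every demand pattern with $p(0)=p_0$, distinct populations have distinct optimal price functions.
\item[(ii)] Otherwise, there is a demand pattern with $p(0)=p_0$ under which two populations with the same $\alpha$ and different $\mu$ have the same optimal price function.
\end{enumerate}
\end{theorem}

We will often use the partial fraction expansion
\begin{equation}\label{pf}
\sigma(x)=\frac12+2\sum_{k=1,3,5,\dots}\re\frac1{x-i\pi k},\qquad x\in\mathbb R .
\end{equation}
For $r>0$, put $\Lambda(x,r)=\sum_{k\in2\mathbb Z+1}(x+i\pi k)^{-1-r}$, with principal powers. The terms $k=\pm1$ dominate as $r\to\infty$. Thus, locally uniformly in real $x$,
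\begin{equation}\label{asym}
\Lambda(x,r)=2|x+i\pi|^{-1-r}\big[\cos\big((1+r)\arg(x+i\pi)\big)+o(1)\big].
\end{equation}

\begin{lemma}\label{roots}
The real zeros of each $\sigma^{(n)}$ are simple. The set $\mathcal E$ is countable and dense in $(0,1)$, and its only rational element is $1/2$.
\end{lemma}

{\em Proof}: By Rolle's theorem and induction, $Q_n$ has degree $n+1$ and has $n+1$ distinct roots in $[0,1]$. This gives simplicity and countability. By \eqref{pf}, $\sigma^{(n)}(x)=(-1)^nn!\,\Lambda(x,n)$. By \eqref{asym}, this function changes sign in any given interval once $n$ is large, which gives density.

For the last claim we use the rational root test (compare \cite{fox}). The polynomial $Q_n(p)/p$ has integer coefficients and constant term $1$, so a rational root in $(0,1)$ has the form $1/m$. Since $\sigma(-x)=1-\sigma(x)$, the number $1-1/m$ is also a root. Hence $m=2$. \eop

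\section{The optimal price with constant demands}\label{constant}

With constant demands, $p$ is constant and $w$ is proportional to $t$. We write $u^*=U(w)$.

\begin{proposition}\label{shape}
The function $U$ is real analytic for $w>0$. If $\mu$ has mean $\bar v$ and central moments $m_2,m_3$, then as $w\to0$,
\begin{equation}\label{taylor}
U(w)=\frac b\alpha+\bar v w+\frac{\alpha(1-2p)}2m_2w^2+\frac{\alpha^2(1-6p+6p^2)}6m_3w^3+O(w^4).
\end{equation}
If $\mu$ has a unique $(1-p)$-quantile $v_p$, then $u/w\to v_p$ along any trajectory with $w\to\infty$ and $\zeta\to0$.
\end{proposition}

{\em Proof}: Let $(u,w)$ range over a small complex neighborhood of a real point with $w>0$. For every $v\ge0$, the number $z=\alpha(vw-u)$ satisfies $\re z\ge1$ or $|\im z|\le1$, and $\sigma$ is bounded and holomorphic there. Hence $\Pr$ is analytic, and so is $U$ by the implicit function theorem.

Finiteness of the moments makes $\Pr$ and $U$ smooth at $w=0$. Differentiating $\Pr(U(w),w)=p$ three times gives \eqref{taylor}, because $Q_2/Q_1=1-2p$ and $Q_3/Q_1=1-6p+6p^2$.

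If $u/w\ge v_p+\epsilon$ along a sequence, then $\limsup\Pr\le\mu([v_p+\epsilon,\infty))<p$. If $u/w\le v_p-\epsilon$, then $\liminf\Pr\ge\mu((v_p-\epsilon,\infty))>p$. Both contradict $\zeta\to0$. \eop

\medskip
The controller of Wang, Jin and Yin updates a VOT estimate $\hat v$ and sets the price by
\begin{equation}\label{controller}
\frac{d\hat v}{dt}=K_1\lambda_1-K_2\zeta,\qquad u=\hat v\,w+\frac1\alpha\ln\frac{1-p}{p}.
\end{equation}
Suppose that this loop approaches the optimal state and that $v_p$ is unique. Then $\hat v\to v_p$, which in general is not the average VOT. The same quantile appears in the noise-free model of \cite{jin}. The average is instead the \emph{initial} slope of $U$.

\section{Identification from a single price path}\label{positive}

From now on $\nu$ denotes a finite real signed measure on $[0,\infty)$ of total mass zero, such as the difference of two VOT distributions. Put
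\[
H(u,w)=\int\sigma(vw-u)\,d\nu(v),\qquad g(z)=\int\frac{d\nu(v)}{v-z}.
\]
The partial sums in \eqref{pf} are uniformly bounded, since all terms have the sign of $x$. Integrating term by term, we obtain for $w>0$
\begin{equation}\label{Hg}
H(u,w)=\frac2w\sum_{k=1,3,5,\dots}\re g\Big(\frac{u+i\pi k}{w}\Big).
\end{equation}
We say that $\nu$ is \emph{hidden at $b$} if there is a continuous function $u$ on some $[0,w_0]$, $w_0>0$, with $u(0)=b$ and $H(u(w),w)\equiv0$.

\subsection{Recovering the moments}

\begin{lemma}\label{moments}
Suppose that $|\nu|$ has all moments finite, $\nu$ is hidden at $b$, and $\sigma(-b)\notin\mathcal E$. Then all moments of $\nu$ vanish.
\end{lemma}

{\em Proof}: Assume that the moments of order below $n\ge1$ vanish. Expanding $\sigma$ about $-u(w)$ and using the boundedness of $\sigma^{(n+1)}$ gives
\[
0=H(u(w),w)=\frac{w^n}{n!}\,\sigma^{(n)}(-u(w))\int v^n\,d\nu+O(w^{n+1}).
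\]
Divide by $w^n$ and let $w\to0$. \eop

\subsection{Separating distributions with equal moments}

The next lemma is the main step. We take the curve traced by the term $k=1$ in \eqref{Hg} as the boundary of a domain. When $b>0$, all other terms are evaluated inside that domain and farther from the origin. Increasingly steep weights then make them negligible, in the manner of Carleman's uniqueness method \cite{carleman}.

\begin{lemma}\label{flat}
Suppose that $|\nu|$ has all moments finite, all moments of $\nu$ vanish, and $\nu$ is hidden at some $b>0$. Then $\nu=0$.
\end{lemma}

{\em Proof}: Shrink $w_0$ so that $b/2\le u\le2b$, and write $z_k(w)=(u(w)+i\pi k)/w$. By \eqref{Hg},
\begin{equation}\label{nonlocal}
\re g(z_1(w))=-\sum_{k=3,5,\dots}\re g(z_k(w)).
\end{equation}

\emph{Step 1: the domain.} Choose a continuous function $\gamma$ on $[0,\infty)$ with $\gamma(0)=-1$ and $\gamma(y)=(y/\pi)u(\pi/y)$ for $y\ge\pi/w_0$. Let
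\[
\Omega=\{x+iy:\ x<\gamma(|y|)\}.
\]
The distant boundary points of $\Omega$ are the points $z_1(w)$ and their conjugates. The closure $\overline\Omega$ has positive distance from $[0,\infty)$. Since the moments vanish, $g(z)=z^{-N}\int v^N(v-z)^{-1}d\nu$ for every $N$. Hence $g$ decays on $\overline\Omega$ faster than any power of $|z|$.

The set $\Omega$ is a Jordan domain on the Riemann sphere and is symmetric about the real axis. Let $\phi$ map it conformally onto the right half-plane, commuting with conjugation, with $\phi(-1)=0$ and $\phi(\infty)=\infty$. By Carath\'eodory's theorem, $\phi$ extends to a homeomorphism of the closures.

\emph{Step 2: the map at infinity.} We have $\gamma(y)/y\to b/\pi$. So as $R\to\infty$, the boundary of $\Omega/R$, parametrized by its imaginary part, converges uniformly in the spherical metric to the boundary of the sector
\[
S=\{x+iy:\ x<b|y|/\pi\}=\{z\ne0:\ |\arg(-z)|<\pi/(2\kappa)\}.
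\]
Here $1/2<\kappa<1$, because $b>0$.

Rad\'o's theorem \cite[Theorem 2.11]{pommerenke} states that if parametrized Jordan curves converge uniformly to a Jordan curve, then the Riemann maps onto their interiors, normalized in the same way at a common interior point, converge uniformly on the closed disc. We apply it, after the change of variable $z\mapsto1/(z-1)$, to the maps $s\mapsto\phi^{-1}(s\phi(-R))/R$ of the half-plane. Each sends $1$ to $-1$ with negative derivative, so they converge to $-s^{1/\kappa}$ uniformly in the spherical metric. Therefore
\begin{equation}\label{rado}
\frac{\phi(z_R)}{\phi(-R)}\to(-z)^\kappa\quad\text{whenever }z_R\in\overline\Omega\text{ and }z_R/R\to z\in\mathbb C .
\end{equation}
It follows that for each $\rho>1$ there is $R_0$ such that
\begin{equation}\label{potter}
|z'/z|^{1/2}\le|\phi(z')/\phi(z)|\le|z'/z|
\qquad(z,z'\in\overline\Omega,\ |z|\ge R_0,\ |z'|\ge\rho|z|).
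\end{equation}
Indeed, for $|z'/z|\in[\rho,\rho^2]$ this follows from \eqref{rado} by compactness. Larger ratios are handled by inserting intermediate points on the negative axis.

For $k\ge3$, the point $z_k$ lies in the cone $0\le x\le 2by/(3\pi)$, whose directions form a compact subset of those of $S$. The weighted arithmetic-geometric mean inequality gives
\[
|z_k/z_1|^2=\frac{u^2+\pi^2k^2}{u^2+\pi^2}\ge k^{4\epsilon},\qquad \epsilon=\frac{\pi^2}{2(4b^2+\pi^2)}.
\]
By \eqref{rado} and \eqref{potter}, there is $\delta>0$ such that for all small $w$ and all odd $k\ge3$,
\begin{equation}\label{inside}
z_k\in\Omega,\qquad \re\phi(z_k)\ge\delta|\phi(z_k)|,\qquad |\phi(z_k)|\ge k^{\epsilon}|\phi(z_1)|.
\end{equation}
We may take $\delta<1$.

\emph{Step 3: the weighted estimate.} Let $f=g\circ\phi^{-1}$. It is continuous on the closed right half-plane and holomorphic inside. By \eqref{potter} it decays faster than any power. So for each integer $n\ge1$,
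\[
M_n=\sup_{\xi\in\mathbb R}|\xi|^{2n+1/2}\,|\re f(i\xi)|<\infty .
\]
Since $s^{2n}$ is real on the imaginary axis, the Schwarz integral formula reads
\[
s^{2n}f(s)=\frac{(-1)^n}{\pi}\int_{\mathbb R}\frac{\xi^{2n}\re f(i\xi)}{s-i\xi}\,d\xi .
\]
Bounding the numerator by $M_n|\xi|^{-1/2}$, we get
\begin{equation}\label{cone}
|f(s)|\le D\,M_n|s|^{-2n-1/2}\qquad\text{for }\re s\ge\delta|s|>0,
\end{equation}
where $D$ depends only on $\delta$.

Now combine \eqref{nonlocal}, \eqref{inside} and \eqref{cone} with the symmetry $f(\bar s)=\overline{f(s)}$. There is $\xi_0$, independent of $n$, such that
\[
|\xi|^{2n+1/2}\,|\re f(i\xi)|\le D\,M_n\sum_{k\ge3}k^{-2n\epsilon}\qquad(|\xi|\ge\xi_0).
\]
For large $n$ the right side is at most $M_n/2$. The supremum defining $M_n$ may then be restricted to $|\xi|\le\xi_0$, so $M_n\le\xi_0^{2n+1/2}\sup|f|$. Letting $n\to\infty$ in \eqref{cone}, we find that $f(s)=0$ whenever $\re s\ge\delta|s|$ and $|s|>\xi_0$. Thus $g$ vanishes on an open set, and hence on $\mathbb C\setminus[0,\infty)$. Stieltjes inversion gives $\nu=0$. \eop

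\subsection{Consequences for the operator}

\begin{theorem}\label{record}
Let $u(t)$ and $w(t)$ be continuous on $[0,T]$, with $w$ strictly increasing and $w(0)=0$. Suppose that two populations have the same paying share at $(u(t),w(t))$ for all $t$. If the share at $t=0$ is below $1/2$ and outside $\mathcal E$, then the populations are equal.
\end{theorem}

{\em Proof}: Write the initial share as $\sigma(-b)$, with $b>0$. Both scale parameters satisfy $\alpha u(0)=b$, so they agree. Change the unit of money so that $\alpha=1$, and use $w$ as the parameter. The difference of the two VOT distributions is hidden at $b$, so it vanishes by Lemmas \ref{moments} and \ref{flat}. \eop

\medskip
Taking $u=u^*$ proves Theorem \ref{main}(i).

Theorem \ref{record} also applies to the controller \eqref{controller} started from empty queues. In that case $\zeta(0)=0$ and $|\dot\lambda_1|\le|\zeta|$, so $w$ is strictly increasing on an initial interval. If $p_0<1/2$ and $p_0\notin\mathcal E$, the record of prices, queuing times and paying shares on that interval determines the population, for any gains and any initial estimate.

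With constant demands, the operator need not observe the start of the peak.

\begin{corollary}\label{window}
Let demands be constant, with $p<1/2$ and $p\notin\mathcal E$. Then the optimal price on any time interval of positive length determines the population.
\end{corollary}

{\em Proof}: Two optimal prices that agree on an interval agree for all $w>0$ by Proposition \ref{shape}, and at $w=0$ by continuity. Apply Theorem \ref{main}(i). \eop

\section{Sharpness of the conditions}\label{negative}

To prove Theorem \ref{main}(ii), it suffices to find $\nu\ne0$ that is hidden at $b$ and has all absolute moments finite. Indeed, take $\alpha=1$ and normalize the positive and negative parts of $\nu$ to probability measures. These have a common paying share $\tilde p(w)$ along the curve $u(w)$. It is continuous, and $\tilde p(0)=p_0$. Choose a constant $q_1\ge0$ with $p_0<(C_1-q_1)/(C_1-q_1+C_2)$ and $q_1<C_1$, and set $q_2=(C_1-q_1)/\tilde p(w)$. After shrinking $w_0$ we have $q_1+q_2>C_1+C_2$. Define time by
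\[
t(w)=\int_0^w\frac{C_2\,dw'}{q_1+q_2(w')-C_1-C_2}.
\]
This gives a demand pattern under which $u$ is optimal for both populations.

\subsection{Exceptional shares}

Let $p_0\in\mathcal E$, so that $\sigma^{(n)}(-b)=0$ for some $n$. Take $\nu=\sum_{j=0}^n(-1)^{n-j}\binom nj\delta_j$, where $\delta_j$ is the unit mass at $j$. Then
\[
H(u,w)=w^n\int_{[0,1]^n}\sigma^{(n)}\big(w(s_1+\dots+s_n)-u\big)\,ds .
\]
The integral vanishes at $(u,w)=(b,0)$, and its $u$-derivative there is nonzero by Lemma \ref{roots}. By the implicit function theorem, $\nu$ is hidden at $b$. This includes the case $p_0=1/2$.

\subsection{Shares above one half}

If $p_0>1/2$ and $p_0\notin\mathcal E$, Lemma \ref{moments} still applies. We therefore need a hidden measure whose moments all vanish.

\begin{lemma}\label{construction}
For every $b<0$ there is a nonzero $\nu$, with a rapidly decreasing density, that is hidden at $b$.
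\end{lemma}

The construction passes through ever faster rates of decay, an idea familiar from counterexamples to unique continuation such as \cite{meshkov}. We start with a measure whose Laplace transform behaves like $w^r$, where $r$ grows very slowly as $w\to0$. The zero curves of $H$ then drift away from $b$ one after another. We add narrow perturbations that make consecutive curves touch, so that a continuous path can move from each curve to the next.

\medskip
{\em Proof}: Put $c=-b$, $\omega=c+i\pi$ and $1/\omega=A-iB$ with $A,B>0$. Let $x_0=\pi/(2B)$ and
\[
h(x)=e^{(A-1/c)x}\cos Bx,\qquad h_*=\max_{|x|\le x_0}h(x).
\]
If $L(w)=\int e^{-vw}d\nu$, the geometric series gives
\begin{equation}\label{HL}
H(u,w)=\sum_{l\ge1}(-1)^le^{lu}L(lw)\qquad(\re u<0).
\end{equation}

\emph{Step 1: a family of measures.} Write $w=e^{-\tau}$ and
\[
r=r(\tau)=\arsinh\arsinh(\tau/10),\qquad \Psi(\tau)=\int_0^\tau r(s)\,ds,\qquad \vartheta=(1+r)\arg\omega .
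\]
On the real line, $\Psi$ is convex, $\Psi(\tau)/|\tau|\to\infty$ at both ends, and $\Psi''(\tau)\le1/|\tau|$. On the strip $|\im\tau|\le2$ it is holomorphic with bounded second derivative, so $\re\Psi(\tau)=\Psi(\re\tau)+O(1)$ there. Let
\[
E(r)=2\Gamma(1+r)|\omega|^{-1-r},\qquad P(r)=\big(r/(ec)\big)^r .
\]
By Stirling's formula, $E(r)\to\infty$, and $E(r)/P(r)$ is asymptotic to a constant times $\sqrt r\,(c/|\omega|)^r$.

For integers $j\ge j_0$, with $j_0$ large, let $\tau_j$ be the point where $\vartheta=j\pi$, and let $r_j=r(\tau_j)$. Thus $r_j$ grows linearly in $j$ and $\tau_j$ grows doubly exponentially. The numbers $\eta_j=E(r_j)/P(r_j)$ are summable. Let $\mathcal K_j$ consist of the $N_j=\lfloor j^{1/4}\rfloor$ consecutive integers starting at $\lceil r_j/c\rceil$. Put $\beta_j(s)=\exp(-j^4s^2)$ and
\[
S_j(\tau)=\frac{(-1)^j\eta_j}{N_j}\sum_{k\in\mathcal K_j}(-1)^k\beta_j(\tau-\tau_j+\ln k).
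\]
For any sequence $a=(a_j)$ in $[0,2h_*]$, define
\[
L(e^{-\tau})=e^{-\Psi(\tau)}\Big(1-\sum_{j\ge j_0}a_jS_j(\tau)\Big).
\]

On the real line $|S_j|\le\eta_j$. In the strip, the same bound holds when $\re\tau\le\tau_j/2$. Otherwise $|S_j|\le\eta_je^{4j^4}\le\eta_je^{|\tau|}$. So $L$ is holomorphic for $|\arg w|<2$ and real for $w>0$, and it tends to zero faster than any power at both $0$ and $\infty$. By Cauchy's estimates, $\xi\mapsto L(i\xi)$ is a Schwartz function. By the Paley--Wiener theorem, $L$ is the Laplace transform of a real Schwartz function supported in $[0,\infty)$, with integral $L(0)=0$. We take this function as the density of $\nu$.

\emph{Step 2: the shape of $H$ near $(b,0)$.} Define
\[
G(x,\tau)=\frac{e^{-x/c}e^{\Psi(\tau)}}{E(r)}\,H(b+x/r,e^{-\tau}).
\]
We claim that as $\tau\to\infty$,
\begin{equation}\label{G}
G(x,\tau)=e^{(A-1/c)x}\cos(Bx+\vartheta)-\sum_j(-1)^ja_j\beta_j(\tau-\tau_j)+o(1),
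\end{equation}
uniformly in $a$ and for $x$ in compact subsets of $\mathbb C$. By Cauchy's estimates, \eqref{G} may then be differentiated in $x$.

Put $\theta_l=l^{-r}e^{\Psi(\tau)-\Psi(\tau-\ln l)}$ and $W_l=\theta_l\,l^re^{-cl+lx/r}/P(r)$. By \eqref{HL},
\begin{equation}\label{split}
e^{x/c}G=\frac{P(r)}{E(r)}\sum_{l\ge1}(-1)^lW_l\Big(1-\sum_ja_jS_j(\tau-\ln l)\Big).
\end{equation}
Convexity gives $0<\theta_l\le1$. For $\tau\ge4$ we also have $1-\theta_l\le(\ln l)^2/\tau\le l/\tau$. This follows from Taylor's formula if $\ln l\le\tau/2$, and is trivial otherwise.

First take the term $1$ in the bracket of \eqref{split}. Replacing every $\theta_l$ by $1$ causes an error of at most $e^{O(r\ln r)}/\tau=o(1)$. Poisson summation gives $\sum_{l\ge1}(-1)^ll^re^{-lz}=\Gamma(1+r)\Lambda(z,r)$ for $\re z>0$. At $z=c-x/r$, the terms $|k|\ge3$ of $\Lambda$ sum to $o(|\omega|^{-1-r})$. Moreover,
\[
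(\omega-x/r)^{-1-r}=\omega^{-1-r}\big(e^{x/\omega}+o(1)\big),
\]
and likewise for $\bar\omega$. So this part of \eqref{split} equals $e^{Ax}\cos(Bx+\vartheta)+o(1)$.

Next take the terms containing $S_j$. Those with $l>r^2$ contribute $o(1)$, because $\sum_j|S_j|$ is bounded and $\sum_{l>r^2}l^re^{-cl/2}\to0$. If $l\le r^2$ and $|\tau-\tau_j|\ge r+j$, the arguments of $\beta_j$ have modulus at least $(r+j)/2$. These terms contribute at most $e^{O(r\ln r)}\sum_je^{-(r+j)^2/4}=o(1)$. The same indices $j$ contribute $o(1)$ to the sum in \eqref{G}.

For large $\tau$ at most one index $j$ remains, and it satisfies $r-r_j=o(1)$. Its contribution to \eqref{split} is $-(-1)^ja_j(1+o(1))$ times
\begin{equation}\label{double}
\frac1{N_j}\sum_{k\in\mathcal K_j}\sum_{l\le r^2}(-1)^{k+l}\,W_l\,\beta_j\big(\tau-\tau_j-\ln(l/k)\big).
\end{equation}
With $y=cl/r$ we have $W_l=\theta_l\exp\big(-r(y-1-\ln y)+xy/c\big)$. Hence the indices $l$ with $|y-1|>r^{-1/3}$ contribute $o(1)$, the remaining $W_l$ are bounded, and $W_k=e^{x/c}+o(1)$ for $k\in\mathcal K_j$. The diagonal terms $l=k$ of \eqref{double} therefore give $e^{x/c}\beta_j(\tau-\tau_j)+o(1)$.

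The remaining off-diagonal terms have $|l/k-1|=O(j^{-1/3})$, and their ratios $l/k$ are pairwise distinct. Indeed, if $l/k=l'/k'\ne1$ with $k\ne k'$, this ratio equals $(l-l')/(k-k')$. It then differs from $1$ by at least $1/N_j\ge j^{-1/4}$, which is impossible for large $j$. Since $k=O(j)$, the numbers $\ln(l/k)$ are separated by a constant times $j^{-2}$. So the corresponding values of $\beta_j$ have a bounded sum, and these terms contribute $O(1/N_j)$. This proves \eqref{G}. In particular $\nu\ne0$.

\emph{Step 3: joining the zero curves.} Choose a closed interval $X$ slightly larger than $[-x_0,x_0]$, such that $h$ is negative at both ends and its only critical point in $X$ is its nondegenerate maximum. On $I_j=[\tau_j-1,\tau_j+1]$, formula \eqref{G} gives
\[
(-1)^jG(x,\tau)=h(x)-a_j\beta_j(\tau-\tau_j)+o(1)\quad\text{in }C^2(X).
\]
For large $j$, this function of $x$ is negative at both ends of $X$, and it strictly increases and then strictly decreases. Furthermore,
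\[
d_j(a):=\min_{\tau\in I_j}\max_{x\in X}(-1)^jG(x,\tau)=h_*-a_j+o(1),
\]
uniformly in $a$. Fix a large $j_1$ and set $a_j=0$ for $j<j_1$. The map $a\mapsto(a_j+d_j(a))_{j\ge j_1}$ sends the cube $\prod_{j\ge j_1}[0,2h_*]$ into itself. It is continuous in the product topology, since $|S_j|\le\eta_j$ and $\sum\eta_j<\infty$. The Schauder--Tychonoff theorem gives a fixed point, at which $d_j(a)=0$ for all $j\ge j_1$.

For this $a$ and each $\tau\in I_j$, the function $G(\cdot,\tau)$ has a left zero $x_-(\tau)$ and a right zero $x_+(\tau)$ in $X$. Both are continuous in $\tau$. They coincide at some point of $I_j$, because $d_j(a)=0$. We follow $x_-$ up to that point and $x_+$ afterwards. This path starts at $-x_0+o(1)$ and ends at $x_0+o(1)$.

Between $I_j$ and $I_{j+1}$, the sum in \eqref{G} is $o(1)$. So $G$ has a unique zero within a fixed small distance of $x_0-(\vartheta-j\pi)/B$, and this zero is continuous in $\tau$. It moves from $x_0+o(1)$ to $-x_0+o(1)$, and by uniqueness it joins the paths on $I_j$ and $I_{j+1}$.

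We have obtained a bounded continuous function $x(\tau)$ with $G(x(\tau),\tau)=0$ for all large $\tau$. Then $u=b+x(\tau)/r(\tau)$ tends to $b$ as $w\to0$, so $\nu$ is hidden at $b$. \eop

\medskip
This completes the proof of Theorem \ref{main}.

\subsection{Heavy tails}

\begin{proposition}\label{tails}
For every feasible $p_0$ and every $N$, there are a demand pattern with $p(0)=p_0$ and two distinct distributions on $[0,\infty)$ with finite $N$th moments that have the same optimal price when $\alpha=1$.
\end{proposition}

{\em Proof}: Let $\theta=\arg(-b+i\pi)\in(0,\pi)$. By \eqref{asym}, there are arbitrarily large $r$ with $\Lambda(-b,r)=0$. For these, $\cos((1+r)\theta)=o(1)$, so $|\cos((2+r)\theta)|=\sin\theta+o(1)$. We can thus fix $r>N$ with $\Lambda(-b,r)=0$ and $\Lambda(-b,r+1)\ne0$.

The function $g(z)=(1+\sqrt{-z})^{-2-2r}$ is holomorphic off $[0,\infty)$ and bounded by $(1+|z|)^{-1-r}$. By Cauchy's formula, $g(z)=\int(v-z)^{-1}d\nu$, where $\nu$ has density $\pi^{-1}\im g(v+i0)$. This measure is nonzero and has a finite $N$th absolute moment. Its mass is zero because $zg(z)\to0$. By \eqref{Hg},
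\[
H(u,w)=w^r\sum_{k\in2\mathbb Z+1}\big(\sqrt w+\sqrt{-u+i\pi k}\big)^{-2-2r}.
\]
The sum is analytic in $(u,\sqrt w)$ near $(b,0)$. At that point it vanishes, and its $u$-derivative is $(1+r)\Lambda(-b,r+1)\ne0$. By the implicit function theorem, $\nu$ is hidden at $b$. The construction at the start of this section gives the demand pattern. \eop

\section{Examples}\label{examples}

\subsection{Constant demands}

Take the parameters of \cite{wang}: $C_1=C_2=30$, $q_1=10$ and $q_2=60$ veh/min, and $\alpha=1$. Then $w=t/3$ and $p=1/3$, so Corollary \ref{window} applies by Lemma \ref{roots}.

A common VOT of \$0.50/min gives $U(w)=\ln2+w/2$. Suppose instead that three quarters of the drivers have a VOT of \$0.25/min and the rest have \$1.25/min. The average is unchanged, and \eqref{taylor} gives
\[
U(w)=\ln2+\frac w2+\frac{w^2}{32}-\frac{w^3}{192}+O(w^4).
\]
If the controller \eqref{controller} approaches the optimal state, its estimate tends to \$0.25/min, which is half the average. Its record nevertheless determines both VOTs and their proportions.

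Next, multiply the standard lognormal density by $1+\epsilon\sin(2\pi\ln v)$, with $|\epsilon|\le1$. These distributions all have the same moments \cite{heyde}, so their optimal prices have the same Taylor series at $t=0$. By Corollary \ref{window}, no two of these prices agree on any time interval.

\subsection{Two exceptional shares}

Let $\alpha=1$. The distributions $\frac14\delta_0+\frac34\delta_2$ and $\frac34\delta_1+\frac14\delta_3$ have equal paying shares along the whole curve
\[
u(w)=\tfrac32w+\arcosh\big(2\cosh(w/2)\big).
\]
This follows from $\sigma(x+s)-\sigma(x-s)=\sinh s/(\cosh x+\cosh s)$. The initial share is $(3-\sqrt3)/6\approx0.211$.

At $p=1/2$, identification fails even with constant demands. Every distribution that is symmetric about $\bar v$ then has $U(w)=\bar v w$.

\section{Conclusion}\label{conclusion}

We asked whether an operator must leave the optimal state to learn the distribution of VOTs. Consider the mixed logit point queue model with exact observations, initially empty queues, and nonnegative VOTs with all moments finite. No departure is needed if the initial paying share is below one half and outside the countable set $\mathcal E$. For every other feasible initial share, some demand pattern makes two populations indistinguishable. Assuming only finitely many moments is not enough at any share.

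Three questions remain open.
\begin{itemize}
\item Apart from $p=1/2$, our counterexamples are allowed to choose the demand pattern. We have not decided whether identification holds under constant demands when $p>1/2$ or $p\in\mathcal E\setminus\{1/2\}$.
\item Our results concern uniqueness and give no bound on estimation error. It would be useful to know what can be recovered from finitely many vehicles, and how much a small deliberate departure from the optimal state would help.
\item The scale parameter is common to all drivers here. The corresponding question for a joint distribution of scale parameters and VOTs is not addressed.
\end{itemize}

\end{document}
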